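# Strong Local Minima with a Boundary Condition at Infinity: Without Summable Dynamics, Existence for All Initial States Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Preface**

Tauchnitz proved a maximum principle for strong local minima of infinite horizon problems with boundary conditions at infinity. It rests on summability assumptions, the first of which says that the optimal trajectory has finite length. In this paper I determine how complicated the existence of strong local minima becomes without that assumption.

I write down a control-affine problem in $\mathbb R^6$ with elementary analytic data, a compact convex control set, no state constraints and one condition $z(\infty)=0$. It contains five frequencies. They can be chosen so that an initial state in a fixed box admits a strong local minimum exactly when its first coordinate lies in a prescribed $1$-periodic $\boldsymbol\Sigma^1_2$ set. For one computable choice, the axioms ZFC of set theory, if consistent, do not decide whether all initial states in the box admit a strong local minimum, or almost none, or a non-measurable set of them.

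I also prove matching upper bounds for control-affine problems with linear growth, a compact convex control set and a bounded integrand that is convex in the control. The existence set is always $\boldsymbol\Sigma^1_2$. It is Lebesgue measurable if the minimizing trajectories have finite length, if the right endpoint is free, or if the state is scalar. In the plane, with a parameter-dependent state constraint, every non-summable speed limit already allows every $\boldsymbol\Sigma^1_2$ subset of $[0,1]$.

**Contents**

1. Strong local minima without summability
2. Statement of the problem
3. An analytic problem with prescribed existence set
4. Problems with state constraints
5. Problems with finite and infinite horizon

Appendix A. Set-theoretic tools

Appendix B. The switching function

## 1 Strong local minima without summability

Since Halkin [8], much work on infinite horizon control has concerned the conditions that the adjoint must satisfy at infinity; see Khlopin [11] for a recent contribution. Brodskii [6] treated state constraints and boundary conditions at infinity in a space of bounded functions. Tauchnitz [16, 17] works in the smaller space $C_{\lim}$ of continuous functions that converge at infinity. Under summability assumptions he obtains a maximum principle with all transversality conditions. He adds sufficient conditions of Arrow type, and he argues that these problems properly extend those with finite horizon.

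It is natural to try to remove the summability assumptions and to close the gap between the necessary and the sufficient conditions. We prove a lower bound for this programme. It does not forbid further necessary conditions. It limits characterizations of strong local minima, existence theorems for them, and reductions to the summable case. The dividing line is the separability of $C_{\lim}$: for convergent trajectories, local optimality reduces to countably many global problems, and for merely bounded ones it does not.

Non-Borel value functions are familiar in dynamic programming with Borel data (Blackwell, Freedman & Orkin [3]). So is the measurability of the set on which an infimum is attained (Bertsekas & Shreve [2, Ch. 7]), which we adapt in Section 5. The closest independence result known to us is due to Maitra, Purves & Sudderth [14]. They show that measurability of the optimal return in all Borel gambling problems with negative utility is equivalent to measurability of all $\boldsymbol\Sigma^1_2$ sets. Andretta & Marcone [1] found complete analytic and complete $\boldsymbol\Pi^1_2$ sets of Cauchy problems, with the right-hand side ranging over a function space. In our main example the problem is deterministic, its data are fixed elementary functions, and only the initial state varies.

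Two ingredients have predecessors. Storing an infinite sequence in finitely many real parameters underlies the universal formulae and equations of Boshernitzan [4] and Bournez & Pouly [5]. Embedded trees like the one in Section 4 are related to the non-Borel arc components of Kunen & Starbird [13].

## 2 Statement of the problem

Let $\Theta\subset\mathbb R^d$ be a compact box. We use the maximum norm on $\mathbb R^n$. For $\theta\in\Theta$ consider

$$J=\int_0^\infty \omega(t)f\big(t,x(t),u(t),\theta\big)\,dt\to\inf, \tag{2.1}$$

$$\dot x(t)=\varphi\big(t,x(t),u(t),\theta\big),\qquad x(0)=x_0(\theta)\in\mathbb R^n,\qquad u(t)\in U, \tag{2.2}$$

$$g\big(t,x(t),\theta\big)\le 0\quad\text{for all }t\ge0, \tag{2.3}$$

$$\lim_{t\to\infty}h\big(x(t)\big)=0. \tag{2.4}$$

A *process* is a triple $w=(\theta,x,u)$ with measurable $u$ that satisfies (2.2) and (2.3). It is *admissible* if, in addition, $x$ is bounded and (2.4) holds. As in [16], an admissible process $w_*$ is a *strong local minimum* if there is $\varepsilon>0$ such that $J(w)\ge J(w_*)$ for all admissible $w$ with the same $\theta$ and $\|x-x_*\|_\infty\le\varepsilon$. We study the *existence set*

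$$E=\{\theta\in\Theta \mid \text{(2.1)–(2.4) has a strong local minimum}\}.$$

Our standing assumption is the following.

**(V)** $\omega\in L_1(\mathbb R_+,\mathbb R_+)$, and $U$ is compact and convex. The maps $f,\varphi,g,h,x_0$ are continuous. The map $\varphi$ is affine in $u$ and locally Lipschitz in $x$, and $\|\varphi\|\le k(t)(1+\|x\|)$ for a continuous function $k$. The function $f$ is convex in $u$, and $|f|\le M$ along all processes for some constant $M$.

The maximum principle of [16] requires of the optimal process that

$$\text{(S1)}\ \int_0^\infty\|\varphi(t,x_*,u_*)\|\,dt<\infty,\qquad\qquad \text{(S2)}\ \int_0^\infty\|\varphi_x(t,x_*,u_*)\|\,dt<\infty,$$

together with a tail estimate (S3) for the linearization error [16, (3.2)]. Conditions (S2) and (S3) hold trivially if $\varphi(t,x,u_*(t))$ does not depend on $x$. Condition (S1) implies $x_*\in C_{\lim}$.

A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. Projections of coanalytic sets are called $\boldsymbol\Sigma^1_2$, and their complements $\boldsymbol\Pi^1_2$. Appendix A lists the facts we use.

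## 3 An analytic problem with prescribed existence set

### 3.1 The problem and its existence set

For $\alpha=(\alpha_0,\dots,\alpha_4)\in\mathbb R^5$, $X\in\mathbb R^3$ and $s=(1+t)^{1/8}$ put

$$
\begin{aligned}
m(s,X)&=\sin(\alpha_0s)-\sum_{i=1}^3\sin^2(\pi X_i-\alpha_is)-4\big(1+\cos(\alpha_4s)\big),\\
a(t,X)&=\frac1{104\,s}\left(\frac{m(s,X)}{s^4}-\sin^2(\pi\log_2s)\right).
\end{aligned}\tag{3.1}
$$

Since $-12\le m\le1$, we have $|a|\le 1/(8s)\le 1/8$.

The state is $x=(\xi,\eta,y,z,\zeta)\in\mathbb R^4\times\mathbb C=\mathbb R^6$, and the problem reads

$$J=\int_0^\infty e^{-t}(u_2-u_1+2yu_3)\,dt\to\inf, \tag{3.2}$$

$$\dot\xi=0,\quad \dot\eta=e^{-t}u_4,\quad \dot y=e^{-t}u_3,\quad \dot z=e^{-t}u_1-u_2\,a(t,\xi,\eta,y)\,z,\quad \dot\zeta=\frac{i\eta\zeta}{1+t}, \tag{3.3}$$

$$\lim_{t\to\infty}z(t)=0,\qquad u_1,u_3,u_4\in[-1,1],\quad u_2\in[0,1]. \tag{3.4}$$

The parameter is the initial state,

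$$(\xi_0,\eta_0,y_0,z_0,\zeta_0)\in\Theta=[0,1]^2\times[-\tfrac12,\tfrac12]^2\times[1,2]^2 .$$

Assumption (V) holds, the data are real analytic, and $\varphi$ and $\varphi_x$ tend to zero locally uniformly as $t\to\infty$.

**Theorem 3.1.** *Let $S\subseteq\mathbb R$ be a $\boldsymbol\Sigma^1_2$ set with $S+1=S$. There is $\alpha\in\mathbb R^5$ such that, for every initial state in $\Theta$, problem (3.2)–(3.4) has a strong local minimum if and only if $\xi_0\in S$.*

**Corollary 3.2.** *There is a computable $\alpha\in\mathbb R^5$, given by one fixed algorithm, with the following property. If ZFC is consistent, then each of these statements about (3.2)–(3.4) is consistent with ZFC:*

- *(a) Every initial state in $\Theta$ admits a strong local minimum.*
- *(b) The initial states in $\Theta$ that admit one form a Lebesgue null set.*
- *(c) The initial states in $\Theta$ that admit one form a set that is not Lebesgue measurable.*

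The two quantifiers of a $\boldsymbol\Sigma^1_2$ set arise as follows. A candidate chooses $\eta(\infty)$, and the oscillator $\zeta$ forces all uniformly close competitors to keep this value. A competitor then chooses $y(\infty)$. It can win only if this choice lets the damping term drive a small excess in $z$ to zero.

### 3.2 Proof of Theorem 3.1 and Corollary 3.2

By (A1) there is a $\mathbb Z^3$-periodic $G_\delta$ set $G_0\subseteq\mathbb R^3$ such that $S$ is the projection onto the first coordinate of

$$C=\{(\xi,\eta)\mid (\xi,\eta,y)\notin G_0\text{ for all }y\}.$$

Put $G=\{(\xi,\eta,y)\mid y\notin\mathbb Z,\ (\xi,\eta,\cot\pi y)\in G_0\}$. This is again a periodic $G_\delta$ set. Its fibre over $(\xi,\eta)$ is empty if $(\xi,\eta)\in C$, and contains arbitrarily small $y>0$ otherwise.

Choose $\alpha$ for $G$ by Lemma B.2. Along every process the limits $\bar\eta$ and $\bar y$ of $\eta$ and $y$ exist, and they differ from $\eta(t)$ and $y(t)$ by at most $e^{-t}$. Write $a(t)=a(t,\xi_0,\eta(t),y(t))$. This function does not depend on $u_1$ or $u_2$. The lemma gives

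$$
\begin{aligned}
(\xi_0,\bar\eta,\bar y)\notin G\ &\Longrightarrow\ a(t)<0\text{ for all large }t,\\
(\xi_0,\bar\eta,\bar y)\in G\ &\Longrightarrow\ \int_0^\infty\max\{a(t),0\}\,dt=\infty .
\end{aligned}\tag{3.5}
$$

Call an admissible process *quiet* if $u_2=0$ almost everywhere and $\bar y=0$. We show:

$$\text{The strong local minima are exactly the quiet processes with }(\xi_0,\bar\eta)\in C. \tag{3.6}$$

This proves the theorem. Indeed, the constant control $u=(-z_0,0,-y_0,\bar\eta-\eta_0)$ gives a quiet process with any prescribed $\bar\eta\in[\eta_0-1,\eta_0+1]$, and $C$ is periodic.

**Step 1: Admissibility and cost.** Let $A(t)=\int_0^tu_2a\,d\tau$, so that $|\dot A|\le1/8$. Variation of constants gives

$$z(t)=c\,e^{-A(t)}+e^{-t}q(t), \tag{3.7}$$

where

$$c=z_0+\int_0^\infty e^{A(\tau)-\tau}u_1\,d\tau,\qquad q(t)=-\int_t^\infty e^{A(\tau)-A(t)-(\tau-t)}u_1\,d\tau .$$

Here $|c|\le2$ and $|q|\le8/7$. Hence a process is admissible if and only if $c=0$ or $A(t)\to+\infty$.

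For every process,

$$J=\int_0^\infty e^{-t}(u_2-u_1)\,dt+\bar y^2-y_0^2. \tag{3.8}$$

If $c=0$, then $\dot z=e^{-t}(u_1-u_2aq)$. Integrating this over $\mathbb R_+$ and putting $J_0=z_0-y_0^2$, we obtain

$$J=J_0+\bar y^2+\int_0^\infty e^{-t}u_2(1-aq)\,dt\ \ge\ J_0, \tag{3.9}$$

because $|aq|\le1/7$. A quiet process has $A=0$, hence $c=0$ and $J=J_0$.

**Step 2: Quiet processes with $(\xi_0,\bar\eta)\in C$ are strong local minima.** We have

$$\zeta(t)=\zeta_0\exp\Big(i\int_0^t\frac{\eta(\tau)}{1+\tau}\,d\tau\Big).$$

If two processes have different limits $\bar\eta$, the difference of their phases is unbounded. Their $\zeta$-components are then opposite at some time, so the trajectories have distance at least $2$.

Thus every admissible competitor within distance $1$ has the same $\bar\eta$. The fibre of $G$ over $(\xi_0,\bar\eta)$ is empty, so by (3.5) the competitor's function $A$ is bounded above. Therefore $c=0$, and (3.9) gives $J\ge J_0$.

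**Step 3: An admissible process that is not quiet is not a strong local minimum.** In each of three cases we give admissible processes, for $\lambda<1$ close to $1$, that have smaller cost and converge uniformly to the given one as $\lambda\to1$.

*Case $c\ne0$.* Then $A\to\infty$, so $u_2\neq0$. Replace $u_2$ by $\lambda u_2$. This replaces $A$ by $\lambda A$, so the new process is admissible, and it is cheaper by (3.8). By (3.7), $z^\lambda(t)\to0$ as $t\to\infty$, uniformly in $\lambda\in[\frac12,1]$. Since $z^\lambda\to z$ on compact intervals, the convergence is uniform on $\mathbb R_+$.

*Case $c=0$, $u_2\ne0$.* Put $q^\lambda=\lambda q+(1-\lambda)z_0$ and

$$z^\lambda=e^{-t}q^\lambda,\qquad u_2^\lambda=\lambda u_2,\qquad u_1^\lambda=\lambda u_1+(1-\lambda)\big[\lambda u_2a(z_0-q)-z_0\big].$$

Then $z^\lambda(0)=z_0$ and

$$\dot z^\lambda=e^{-t}\big(\lambda u_1-\lambda u_2aq-(1-\lambda)z_0\big)=e^{-t}u_1^\lambda-u_2^\lambda az^\lambda .$$

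The square bracket has modulus less than $1$, so $|u_1^\lambda|\le1$. The new process is admissible, and $z^\lambda\to z$ uniformly. As in (3.9), its cost is

$$J_0+\bar y^2+\lambda\int_0^\infty e^{-t}u_2(1-aq^\lambda)\,dt .$$

The derivative of this expression at $\lambda=1$ is

$$\int_0^\infty e^{-t}u_2(1-2aq+az_0)\,dt\ \ge\ \Big(1-\frac27-\frac1{16}\Big)\int_0^\infty e^{-t}u_2\,dt>0 .$$

*Case $u_2=0$, $\bar y\neq0$.* Replace $u_3$ by $\lambda u_3-(1-\lambda)y_0$. This leaves $z$ unchanged and replaces $\bar y$ by $\lambda\bar y$, which lowers (3.8).

**Step 4: Quiet processes with $(\xi_0,\bar\eta)\notin C$ are not strong local minima.** Let $0<\varepsilon<1/4$. Choose $y'\in(0,\varepsilon)$ with $(\xi_0,\bar\eta,y')\in G$, and put $\delta=y'/(1+y_0)\le2\varepsilon$. Define

$$\tilde u_1=(1-\varepsilon)u_1+\varepsilon,\qquad \tilde u_3=(1-\delta)u_3+\delta,\qquad\tilde u_4=u_4 .$$

Then $\tilde y(t)\to y'$ and $\|\tilde y-y\|_\infty\le4\varepsilon$. Let $\tilde a(t)$ be the resulting coefficient. Put $\tilde u_2=\varepsilon^2$ where $\tilde a>0$, and $\tilde u_2=0$ elsewhere. By (3.5), $\tilde A\to\infty$, so the new process is admissible.

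With $b=\tilde u_2\tilde a\in[0,\varepsilon^2/8]$, the difference $\Delta=\tilde z-z$ satisfies

$$\dot\Delta=-b\Delta+\varepsilon e^{-t}(1-u_1)-bz,\qquad\Delta(0)=0 .$$

Since $b\ge0$ and $|z|\le\frac87e^{-t}$, it follows that $\|\Delta\|_\infty\le3\varepsilon$. Finally $\int_0^\infty e^{-t}u_1\,dt=-z_0$, so (3.8) gives

$$\tilde J-J\le\varepsilon^2-\varepsilon(1+z_0)+y'^2\le2\varepsilon^2-\varepsilon/2<0 .$$

This proves (3.6) and Theorem 3.1. ∎

**Proof of Corollary 3.2.** Let $S$ be the set of constructible real numbers. It is $1$-periodic. By (A3), the set $G_0$ can be described by a computable array of rational boxes. The same then holds for $G$, since $\cot\pi y$ is computable on $\mathbb R\setminus\mathbb Z$. Lemma B.2 turns this array into an algorithm for $\alpha$.

For this $\alpha$, the preceding argument proves in ZFC that a strong local minimum exists if and only if $\xi_0$ is constructible. Statements (a), (b) and (c) therefore hold in the three models listed in (A4), by Fubini's theorem in the last two cases. ∎

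### 3.3 On the normal form and the transversality conditions

The example does not rely on degenerate multipliers.

**Corollary 3.3.** *For every $\alpha$ and every initial state in $\Theta$, each quiet process satisfies the adjoint equation, the maximum condition and the transversality conditions of [16, Theorem 3.1] with $\lambda_0=1$. It satisfies them with no nontrivial multipliers having $\lambda_0=0$.*

**Proof.** Let $H=\langle p,\varphi\rangle-\lambda_0e^{-t}f$. Transversality requires that $p_z$ converge and that all other components of $p$ tend to zero.

Take $\lambda_0=1$, $p_z=-1$, $p_y(t)=2y(t)$ and $p_\xi=p_\eta=p_\zeta=0$. Since $u_2=0$ and $\bar y=0$, the adjoint equation and transversality hold. Along the trajectory, $H=u_2(az-e^{-t})$ as a function of the control. This is maximal at $u_2=0$, because $|az|\le e^{-t}/7$.

If $\lambda_0=0$, then $|p_\zeta|$ is constant, hence zero. All other components are then constant, so only $p_z$ can be nonzero. That would force $u_1\equiv1$ or $u_1\equiv-1$, contrary to $\int_0^\infty e^{-t}u_1\,dt=-z_0\in[-\frac12,\frac12]$. ∎

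**Remark 3.4.** The competitors in Steps 3 and 4 have uniformly close controls as well. So Theorem 3.1 and Corollary 3.2 also hold for weak local minima, defined by the distance $\|x-x_*\|_\infty+\|u-u_*\|_\infty$. □

## 4 Problems with state constraints

### 4.1 A planar example with an arbitrary non-summable speed limit

With a state constraint, two dimensions suffice and the dynamics need not depend on the state. Every process then satisfies (S2) and (S3). Of the three summability assumptions only (S1) is given up, and by an arbitrarily small margin.

**Theorem 4.1.** *Let $k>0$ be continuous with $\int_0^\infty k\,dt=\infty$, let $\omega>0$ be summable, and let $S\subseteq\Theta=[0,1]$ be a $\boldsymbol\Sigma^1_2$ set. There is a $C^\infty$ function $g$ such that the family*

$$-\int_0^\infty\omega(t)x_2(t)\,dt\to\inf,\qquad \dot x=k(t)u,\qquad u\in[-1,1]^2,$$

$$x(0)=(0,1),\qquad \lim_{t\to\infty}x_2(t)=0,\qquad g(t,x(t),\theta)\le0$$

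*satisfies (V) and has the existence set $E=S$.*

### 4.2 Proof of Theorem 4.1

**A compact set of codes.** Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\Omega_\infty$ be the set of sequences with infinitely many ones. By (A1), $S$ is the projection of a coanalytic set $C\subseteq\Theta\times\Omega$. The complement of $C$ is the projection of a closed subset $F$ of $\Theta\times\Omega\times\Omega_\infty$.

Let $F'$ be the union of $\Theta\times\Omega\times\{0\}$ and the closure of $F$ in $\Theta\times\Omega\times\Omega$. The points of $F'$ with last entry in $\Omega_\infty$ are exactly those of $F$.

Let $P$ consist of all $(\theta,e,b)$ for which there are $v$ with $(\theta,e,v)\in F'$ and $\nu\in\{0,1,\dots,\infty\}$ such that

$$b_j=1\ \text{ for }j\le\nu,\qquad b_j\le v_j\ \text{ for }j>\nu .$$

This set is compact, being a projection of a compact set. Its fibres $P_{\theta,e}$ have two properties.

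- (i) If $(\theta,e)\in C$, the only element of $P_{\theta,e}\cap\Omega_\infty$ is $\mathbf 1=(1,1,\dots)$.
- (ii) If $(\theta,e)\notin C$, $b\in P_{\theta,e}\cap\Omega_\infty$ and $N\in\mathbb N$, there is $b'\in P_{\theta,e}\cap\Omega_\infty$ with $b'\ne b$, $b'_j\le b_j$ for all $j$, and $b'_j=b_j$ for $j\le N$.

Property (i) holds because every available $v$ has finitely many ones. For (ii) with $b\neq\mathbf 1$, delete a one beyond position $\max\{\nu,N\}$. For $b=\mathbf 1$, take $v$ with $(\theta,e,v)\in F$, and let $b'$ consist of $N$ ones, a zero, and then $v_{N+2},v_{N+3},\dots$.

**A tree of curves.** Let $\rho_j$ be $0$ on $[0,2j-2]$, equal to $1$ on $[2j-1,\infty)$, and linear in between. Let $\tau_j$ be the symmetric tent of height $1/2$ over $[2j-1,2j]$. For $e,b\in\Omega$ put

$$x_1^{e,b}=\sum_{j\ge1}4^{-j}b_j\rho_j+\sum_{j\ge1}e_j\tau_j,\qquad x_2^{e,b}=\Big(1+\sum_{j\ge1}4^{-j}e_j\rho_j\Big)\prod_{j\ge1}\Big(1-\tfrac12b_j\rho_j\Big).$$

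These curves start at $(0,1)$, are $1$-Lipschitz, and stay in $[0,1]\times(0,\frac43]$. Moreover $x_2^{e,b}(t)\to0$ if and only if $b\in\Omega_\infty$.

For $t\in(2j-2,2j]$, the point $x^{e,b}(t)$ depends only on the first $j$ digits of $e$ and $b$. It also determines these digits:

- For $t\le2j-1$, the value of $x_1$ determines $b_1,\dots,b_j$, since each nonzero weight exceeds the sum of the later ones. The product is then known, so $x_2$ determines $e_1,\dots,e_j$.
- For $t\ge2j-1$, the product is a power of $2$ and the first factor lies in $[1,\frac43]$. So $x_2$ determines $e_1,\dots,e_j$, and then $x_1$ determines $b_1,\dots,b_j$.

Let $K(t)=\int_0^tk\,d\tau$, a homeomorphism of $\mathbb R_+$. The set

$$\Gamma=\big\{\big(t,x^{e,b}(K(t)),\theta\big)\ \big|\ t\ge0,\ (\theta,e,b)\in P\big\}$$

is closed, because $P$ is compact. Let $g\ge0$ be a $C^\infty$ function with zero set $\Gamma$. Then (V) holds.

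**The processes.** Over $K^{-1}((2j-2,2j])$, the $\theta$-section of $\Gamma$ consists of finitely many disjoint continuous graphs, labelled by pairs of words of length $j$. A trajectory satisfying the state constraint follows one of them. By continuity, the label for $j+1$ extends the label for $j$. Since $P$ is closed, the trajectories of processes are exactly the curves $x^{e,b}\circ K$ with $(\theta,e,b)\in P$. The admissible ones are those with $b\in\Omega_\infty$.

**The minima.** Curves with different $e$ have distance at least $\frac12-\frac13$, as one sees at the top of a tent. If $(\theta,e)\in C$, then by (i) the curve $x^{e,\mathbf 1}\circ K$ is isolated among the admissible trajectories. It is therefore a strong local minimum.

If $(\theta,e)\notin C$ and $b\in P_{\theta,e}\cap\Omega_\infty$, take $b'$ from (ii). Then $x_2^{e,b'}\ge x_2^{e,b}$, with strict inequality on an interval, so $b'$ has smaller cost. The two curves agree on $[0,2N]$, and their distance is at most

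$$\max\big\{4^{-N},\ \tfrac43\,2^{-(b_1+\dots+b_N)}\big\}.$$

This tends to zero as $N\to\infty$. So there is no strong local minimum with this $e$, and $E=S$. ∎

## 5 Problems with finite and infinite horizon

### 5.1 On approximation by a finite horizon

**Example 5.1.** Truncate (3.2)–(3.4) at $T\ge1$ and impose $z(T)=0$. Any feasible process, continued by $u=0$, has $c=0$. By (3.9) its cost is at least $J_0$.

Now take the constant control $-(z_0,0,y_0,0)/(1-e^{-1})$ on $[0,1]$, followed by $u=0$. The resulting quiet process has cost $J_0$, so it is a global minimum of every truncated problem, whatever $\xi_0$ is. In particular, hypothesis (H) of [16, Section 5.1] holds: the truncated optimal values converge to the cost of an admissible process. Yet for $\alpha$ as in Theorem 3.1 and $\xi_0\notin S$, the infinite horizon problem has no strong local minimum.

Thus [16, Lemma 5.3], which deduces global optimality from (H), does not hold in general with a boundary condition at infinity. Its proof needs restrictions of admissible processes to be feasible on $[0,T]$, as they are when the right endpoint is free. □

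### 5.2 Upper bounds for the existence set

**Theorem 5.2.** *Assume (V). Then $E$ is a $\boldsymbol\Sigma^1_2$ set. It is moreover Lebesgue measurable and $\boldsymbol\Pi^1_2$ in each of the following cases:*

- *(a) $\int_0^\infty k\,dt<\infty$. Here $E$ is closed.*
- *(b) $h\equiv0$. Here $E$ is analytic.*
- *(c) Every strong local minimum has a convergent trajectory, for instance because it satisfies (S1).*
- *(d) $n=1$.*

**Proof.** Give the set $\mathscr P$ of processes the topology of convergence of $\theta$, locally uniform convergence of $x$, and weak\* convergence of $u$. Let $J_T$ be the cost on $[0,T]$. By the standard closure and semicontinuity theorems for control-affine systems with convex integrands [7], $\mathscr P$ is compact and metrizable, and each $J_T$ is lower semicontinuous. So is $J$, since $|J-J_T|\le M\int_T^\infty\omega\,dt$. The admissible processes form a Borel set $\mathscr A$.

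Let $\mathscr K_\varepsilon(w_*)$ be the set of processes with the same $\theta$ as $w_*$ and $\|x-x_*\|_\infty\le\varepsilon$. The relation $w\in\mathscr K_\varepsilon(w_*)$ is closed in $\mathscr P^2$. Hence

$$\mathscr D_\varepsilon=\{w_*\mid J(w)<J(w_*)\text{ for some }w\in\mathscr A\cap\mathscr K_\varepsilon(w_*)\}$$

is analytic. The set of strong local minima is $\bigcup_\varepsilon(\mathscr A\setminus\mathscr D_\varepsilon)$, taken over rational $\varepsilon>0$. It is coanalytic, so its projection $E$ is $\boldsymbol\Sigma^1_2$.

**(a)** By Gronwall's inequality the trajectories are uniformly bounded and converge at a uniform rate. So $x(\infty)$ is continuous on $\mathscr P$, and $\mathscr A$ is compact. A global minimum then exists whenever an admissible process does. Thus $E$ is the projection of $\mathscr A$.

**(b)** For $w_*\in\mathscr A$, all processes in $\mathscr K_\varepsilon(w_*)$ are admissible. The minimum of $J$ over $\mathscr K_\varepsilon(w_*)$ is lower semicontinuous in $w_*$. Hence $\mathscr A\setminus\mathscr D_\varepsilon$ is Borel, and $E$ is analytic.

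**(c)** Let $E_{\lim}$ be the set of $\theta$ that admit a strong local minimum with $x_*\in C_{\lim}$. We show under (V) alone that $E_{\lim}$ is measurable and $\boldsymbol\Pi^1_2$.

In the space of bounded continuous functions, let $B$ run through the open balls with rational radius and centre in a fixed countable dense subset of $C_{\lim}$. Put

$$V_B(\theta)=\inf\{J(w)\mid w=(\theta,x,u)\in\mathscr A,\ x\in B\}\in\mathbb R\cup\{\infty\},$$

$$R_B=\{(\theta,J(w))\mid w=(\theta,x,u)\in\mathscr A,\ x\in B\cap C_{\lim}\}.$$

The set $R_B$ and all sets $\{V_B<\gamma\}$ are analytic. An admissible process with $x\in C_{\lim}$ is a strong local minimum if and only if $x\in B$ and $J(w)=V_B(\theta)$ for some $B$. Therefore

$$E_{\lim}=\bigcup_BE_B,\qquad E_B=\{\theta\mid(\theta,V_B(\theta))\in R_B\}.$$

The function $V_B$ is Lebesgue measurable, so it agrees almost everywhere with a Borel function. Hence $E_B$ differs from an analytic set by a null set, and is measurable.

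The complement of $E_B$ is the projection of $\operatorname{graph}V_B\setminus R_B$. This last set lies in the $\sigma$-algebra generated by the analytic sets. By (A2), $E_B$ is $\boldsymbol\Pi^1_2$. Both properties pass to the countable union $E_{\lim}$.

**(d)** By the proof of (c), it suffices to show that the strong local minima with non-convergent trajectory form a Borel set. The limit set of such a trajectory is a nondegenerate interval. It lies in one of the countably many nondegenerate components $Z$ of $\{h=0\}$.

Let $\mathscr A_{Z,\varepsilon}$ be the Borel set of admissible processes whose limit set lies in $Z$ and has length greater than $2\varepsilon$. The minima in question form the union of the sets $\mathscr A_{Z,\varepsilon}\setminus\mathscr D_\varepsilon$ over all $Z$ and rational $\varepsilon>0$. So we must show that $\mathscr A_{Z,\varepsilon}\cap\mathscr D_\varepsilon$ is Borel.

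Let $w_*\in\mathscr A_{Z,\varepsilon}$. The limit set of every $w\in\mathscr K_\varepsilon(w_*)$ is an interval that contains the midpoint of the limit set of $x_*$. So $w$ is admissible if and only if $\operatorname{dist}(x(t),Z)\to0$. For $T\in\mathbb N$ and $\gamma\in\mathbb Q$ consider the compact sets

$$\mathscr K^\pm_{T,\gamma}(w_*)=\{w\in\mathscr K_\varepsilon(w_*)\mid J_T(w)\le\gamma,\ \ \pm(x-x_*)\ge0\text{ on }[T,\infty)\}.$$

From two members of $\mathscr K^+_{T,\gamma}(w_*)$ we can form a third: follow the one that is lower at time $T$ up to that time, and their pointwise minimum afterwards. By compactness, if this set is nonempty, it has a member that is lowest on all of $[T,\infty)$. Likewise, a nonempty $\mathscr K^-_{T,\gamma}(w_*)$ has a highest member. Denote their trajectories on $[T,\infty)$ by $x^\pm_{T,\gamma}$, with the value $\pm\infty$ for the empty set. For fixed $t$, these values are semicontinuous in $w_*$.

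We claim that $w_*\in\mathscr D_\varepsilon$ if and only if, for some $T$, $\gamma$ and sign,

$$\mathscr K^\pm_{T,\gamma}(w_*)\neq\emptyset,\qquad \gamma+M\int_T^\infty\omega\,dt<J(w_*),\qquad \operatorname{dist}\big(x^\pm_{T,\gamma}(t),Z\big)\to0. \tag{5.1}$$

If (5.1) holds, the extreme member is an admissible process with smaller cost.

Conversely, let $w\in\mathscr K_\varepsilon(w_*)$ be admissible with $J(w)<J(w_*)$. Choose $T$ and $\gamma\ge J_T(w)$ that satisfy the middle condition. Suppose $x(T)\ge x_*(T)$; the other case is symmetric. Replacing $x$ by $\max\{x,x_*\}$ on $[T,\infty)$ gives a member of $\mathscr K^+_{T,\gamma}(w_*)$. So $x^+_{T,\gamma}$ lies between $x_*$ and $\max\{x,x_*\}$. Both bounds approach the interval $Z$, and (5.1) follows.

Condition (5.1) is Borel in $w_*$, since the limit can be tested at rational times. ∎

### 5.3 Comparison of the problem classes

Theorems 4.1 and 5.2 together locate the boundary exactly.

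**Corollary 5.3.** *Fix a continuous function $k>0$ and a dimension $n$. Consider all families with $\Theta=[0,1]$ that satisfy (V) with this $k$. If $n\ge2$ and $\int_0^\infty k\,dt=\infty$, their existence sets are exactly the $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$. Otherwise, all their existence sets are Lebesgue measurable and $\boldsymbol\Pi^1_2$.*

For $n>2$, add constant coordinates to the example of Theorem 4.1. The next statement is also a theorem of ZFC.

**Corollary 5.4.** *For a suitable $\alpha$, problem (3.2)–(3.4) has the following two properties.*

- *(a) Let $E'$ be the existence set of a family that satisfies (V) and one of the conditions (a)–(d) of Theorem 5.2. Then no Borel map $\Phi$ between the parameter boxes satisfies $E=\Phi^{-1}(E')$.*
- *(b) There are no Polish space $Y$ and Borel set $R\subseteq\mathscr P\times Y$ such that $w$ is a strong local minimum exactly when $(w,\lambda)\in R$ for some $\lambda\in Y$.*

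**Proof.** Apply Theorem 3.1 to $S=S_0+\mathbb Z$, where $S_0\subseteq(0,1)$ is $\boldsymbol\Sigma^1_2$ but not $\boldsymbol\Pi^1_2$. Then $E$ is not $\boldsymbol\Pi^1_2$. A map as in (a) would make $E$ a $\boldsymbol\Pi^1_2$ set, and a set as in (b) would make it analytic. ∎

Part (a) excludes reductions to the summable case that preserve the existence of strong local minima. Part (b) excludes necessary and sufficient conditions that assert the existence of multipliers satisfying a Borel relation.

**Remark 5.5.** In Theorem 5.2(c), "measurable" cannot be replaced by "Borel". Delete $\zeta$ from (3.3) and put $\dot\eta=0$. Steps 1–4 then show that a strong local minimum exists exactly when $(\xi_0,\eta_0)\in C$, and by (A1) $C$ may be any periodic coanalytic set. All strong local minima are quiet and now satisfy (S1)–(S3).

A finite horizon problem of the same control-affine, convex type falls under Theorem 5.2(a) after an exponential substitution of time. So the existence sets separate three classes:

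| Problems satisfying (V) | Existence sets |
|---|---|
| Finite horizon, or summable $k$ | Closed |
| All strong local minima satisfy (S1)–(S3) | Measurable and $\boldsymbol\Pi^1_2$, but not always Borel |
| No summability assumption | Arbitrary $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$ occur |

□

## Appendix A. Set-theoretic tools

For (A1) and (A2) see Kechris [10, §§14, 21, 37]. Let $X$ be a Polish space and $\mathbb T=\mathbb R/\mathbb Z$.

**(A1)** Every analytic subset of $X$ is the projection of a closed subset of $X\times\mathbb N^{\mathbb N}$. If $Y$ is an uncountable Polish space, every $\boldsymbol\Sigma^1_2$ subset of $X$ is the projection of a coanalytic subset of $X\times Y$.

The space $\mathbb N^{\mathbb N}$ is homeomorphic to $\Omega_\infty$ and to the irrationals in $\mathbb T$. So every analytic subset of $\mathbb T^2$ is the projection of a $G_\delta$ subset of $\mathbb T^3$, and every $\boldsymbol\Sigma^1_2$ subset of $\mathbb T$ has the form

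$$\{\xi\mid\exists\eta\ \forall y:\ (\xi,\eta,y)\notin G_0\}\quad\text{with a }G_\delta\text{ set }G_0\subseteq\mathbb T^3. \tag{A.1}$$

**(A2)** Analytic sets are Lebesgue measurable. The analytic sets and the $\boldsymbol\Sigma^1_2$ sets are each closed under countable unions, countable intersections, and Borel images and preimages. The sets that are both $\boldsymbol\Sigma^1_2$ and $\boldsymbol\Pi^1_2$ form a $\sigma$-algebra containing the analytic sets. Every uncountable Polish space has a coanalytic subset that is not Borel, and a $\boldsymbol\Sigma^1_2$ subset that is not $\boldsymbol\Pi^1_2$.

**(A3)** Provably in ZFC, the set of reals in Gödel's constructible universe $L$ is $\Sigma^1_2$ without parameters [9, Ch. 25]. For such sets the normal form (A.1) is effective [15, Chs. 3–4]. That is, the periodic lift of $G_0$ can be written as $\bigcap_\nu\bigcup_lB_{\nu l}$ with a computable array of open rational boxes, some of which may be empty.

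**(A4)** If ZFC is consistent, it has models of each of the following kinds ([9, Chs. 13–15, 26], [12]):

- In $L$, every real is constructible.
- In an extension of $L$ by a Cohen real, the constructible reals form a null set.
- In an extension of $L$ by a random real, they form a non-measurable set.

## Appendix B. The switching function

Let $G\subseteq\mathbb R^3$ be a $\mathbb Z^3$-periodic $G_\delta$ set. Write $G=\bigcap_\nu O_\nu$ with $O_\nu=\bigcup_lB_{\nu l}$ and open rational boxes $B_{\nu l}$. By taking finite intersections, we may assume $O_1\supseteq O_2\supseteq\cdots$. Put

$$D(X,c)=\sum_{i=1}^3\sin^2\pi(X_i-c_i).$$

**Lemma B.1.** *There are $c_n\in\mathbb Q^3$ and rationals $r_n$ with $0<|r_n|\le1/4$ such that*

- *(a) if $X\in G$, then $r_n-D(X,c_n)\ge|r_n|/2$ for infinitely many $n$;*
- *(b) if $X\notin G$, then $r_n-D(X,c_n)\le-|r_n|$ for all large $n$.*

*These sequences are computable if the array $(B_{\nu l})$ is.*

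**Proof.** We use a variant of Whitney's decomposition. Let $W$ range over the closed dyadic cubes in $[0,1]^3$ with side $\ell=2^{-j}$, $j\ge3$. Let $W^*$ be the closed cube of side $6\ell$ with the same centre. The enlarged cube of the parent of $W$ contains $W^*$.

Call $(\nu,W)$ *good* if $W^*\subseteq B_{\nu l}$ for some $l\le j$. Call it *selected* if it is good and either $j=3$ or the pair formed with the parent of $W$ is not good.

If $X\in O_\nu$, then $(\nu,W)$ is good for every sufficiently small $W$ with $X\in W^*$. This has two consequences. Every $X\in O_\nu\cap[0,1]^3$ lies in a cube $W$ with $(\nu,W)$ selected. Every $X\in O_\nu$ lies in $W^*$ for only finitely many selected $(\nu,W)$. A point outside $O_\nu$ lies in no such $W^*$.

Enumerate all pairs $(\nu,W)$ effectively, without repetition. If the $n$-th pair is selected, let $c_n$ be the centre of $W$ and $r_n=16\ell^2$. Otherwise let $c_n=0$ and $r_n=-1/4$. Selection is decided by finitely many comparisons of rationals, which gives the assertion on computability.

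For (a), we may assume $X\in[0,1]^3$ by periodicity. For every $\nu$ the point $X$ lies in a selected cube, and for that pair $D(X,c_n)\le3\pi^2\ell^2/4\le r_n/2$.

The inequality in (b) can fail only for a selected pair with $D(X,c_n)<32\ell^2$. Since $|\sin\pi\sigma|\ge2\operatorname{dist}(\sigma,\mathbb Z)$, some integer translate of $X$ then lies in $W^*\subseteq[-1,2]^3$. There are finitely many translates in this cube. None belongs to $G$, so each lies in only finitely many $O_\nu$, and hence in $W^*$ for only finitely many selected pairs. ∎

**Lemma B.2.** *There is $\alpha\in\mathbb R^5$ such that the function $a$ in (3.1) has the following property. Let $X:\mathbb R_+\to\mathbb R^3$ be continuous with $\|X(t)-\bar X\|\le e^{-t}$.*

- *(a) If $\bar X\notin G$, then $a(t,X(t))<0$ for all large $t$.*
- *(b) If $\bar X\in G$, then $\int_0^\infty\max\{a(t,X(t)),0\}\,dt=\infty$.*

*The vector $\alpha$ is computable if the array $(B_{\nu l})$ is.*

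**Proof.** Choose successively the least integers $N_n$ with

$$N_1\ge2,\qquad N_{n+1}\ge2N_n,\qquad 2^{-N_n/4}\le|r_n| .$$

Put $\vartheta_{0,n}=\arcsin r_n$ and $\vartheta_{i,n}=\pi c_{n,i}$ for $i=1,2,3$. Choose integers $0\le\beta_{i,n}<2^{N_n}$ such that $2\pi\beta_{i,n}2^{-N_n}$ lies within $2\pi\,2^{-N_n}$ of $\vartheta_{i,n}$ modulo $2\pi$. This tolerance allows a computable choice. Define

$$\alpha_i=2\pi\sum_n\beta_{i,n}4^{-N_n}\quad(i=0,\dots,3),\qquad \alpha_4=\pi\sum_n2^{-N_n}.$$

These series converge at a computable rate.

*Values at $s=2^N$.* Multiply the series by $2^{N_n}$. The terms before the $n$-th become multiples of $2\pi$, and those after it sum to $O(2^{-N_n})$. So, modulo $2\pi$,

$$2^{N_n}\alpha_i\equiv\vartheta_{i,n}+O(2^{-N_n})\quad(i\le3),\qquad 2^{N_n}\alpha_4\equiv\pi+O(2^{-N_n}).$$

Consequently

$$m(2^{N_n},\bar X)=r_n-D(\bar X,c_n)+O(2^{-N_n}). \tag{B.1}$$

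Now let $N\in\mathbb N$ be none of the $N_n$. Consecutive $N_n$ differ by at least $2$, so

$$2^N\alpha_4\equiv\pi\sum_{N_n>N}2^{N-N_n}\in(0,2\pi/3]\pmod{2\pi}.$$

The cosine of this angle is at least $-1/2$, and therefore

$$m(2^N,\bar X)\le-1 . \tag{B.2}$$

Finally, $m$ is globally Lipschitz and $t=s^8-1$. Hence

$$m(s,X(t))=m(2^N,\bar X)+O(2^{-N})\quad\text{whenever }|s-2^N|=O(2^{-N}). \tag{B.3}$$

*Proof of (a).* Suppose $a(t,X(t))\ge0$ for a large $t$. Then $0\le m(s,X(t))\le1$ and $\sin^2(\pi\log_2s)\le s^{-4}$. The integer $N$ nearest to $\log_2s$ satisfies $|\log_2s-N|\le s^{-2}/2$, so $|s-2^N|=O(2^{-N})$. By (B.1)–(B.3) and Lemma B.1(b),

$$m(s,X(t))\le-2^{-N/4}+O(2^{-N})<0,$$

which is a contradiction.

*Proof of (b).* Take a large $n$ as in Lemma B.1(a), and put $R=2^{N_n}$. For $|s-R|\le R^{-5/4}$, (B.1) and (B.3) give $m(s,X(t))\ge R^{-1/4}/3$, while $\sin^2(\pi\log_2s)=O(R^{-9/2})$. On this window we therefore have $a(t,X(t))\ge\kappa R^{-21/4}$, with $\kappa>0$ independent of $n$.

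Since $dt=8s^7ds$, the window has length at least $R^{23/4}$ in the variable $t$. The integral of $a$ over it is at least $\kappa R^{1/2}$, and $R$ can be arbitrarily large. ∎
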